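# Sharp Dependence on Dimension and Smoothness in Non-Log-Concave Sampling and Log-Partition Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider log-densities on $[0,1]^d$ whose partial derivatives up to order $m$ are bounded by $B$. Holzmüller and Bach showed that sampling and log-partition estimation with error $\varepsilon$ take $\Theta_{m,d}((B/\varepsilon)^{d/m})$ deterministic function values. The hidden constants, which decide whether smoothness helps in high dimension, were not determined. We write the complexity as $N^d$ and determine $N$ up to absolute constants. For $2\le m\le d$ and large $B$, non-adaptive points need $N\asymp\sqrt{d/m}\,(B/\varepsilon)^{1/m}$, while adaptive points at high accuracy need only $N\asymp(dB/\varepsilon)^{1/m}$. Thus adaptivity, which does not affect the rate in fixed dimension, can save a superexponential factor. With stochastic points, both problems cost as much as optimization with error of order $d\log N$. We also obtain the complexity of uniform approximation for all $m$ and $d$, including the odd orders left open by Krieg. For adaptive deterministic points at moderate accuracy with $3\le m<\log(d/\varepsilon)$, a gap of at most $(d/\varepsilon)^{1/m}$ in $N$ remains.

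## 1 Introduction

Without log-concavity, the cost of sampling from a Gibbs distribution grows at least exponentially with the dimension. Smoothness improves the convergence rate, but a rate alone does not say how many function values are needed. We study this number in the setting of Holzmüller and Bach (2025).

**Definition 1 (Problems).** Let $\mathcal X=[0,1]^d$, let $m,d\ge1$, and set
$$\mathcal F_{d,m,B}=\{f\in C^m(\mathcal X):\|f\|_{C^m}\le B\},\qquad \|f\|_{C^m}=\max_{|\alpha|\le m}\|\partial^\alpha f\|_\infty .$$
Write $Z_f=\int_{\mathcal X}e^f$ and $L_f=\log Z_f$, and let $P_f$ have density $e^f/Z_f$.

The *log-partition problem* asks for $L_f$, *optimization* for $\max f$, and *approximation* for $f$ in the uniform norm. In *sampling*, the error is the distance from the law of the output to $P_f$. We use $D_{\text{sup-log}}(P,Q)=\|\log(dP/dQ)\|_\infty$, total variation $D_{\rm TV}$, and the normalized Euclidean Wasserstein distance $\bar W_1=d^{-1/2}W_1$.

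We call log-partition estimation, sampling in $D_{\rm TV}$ and sampling in $\bar W_1$ the *three Gibbs problems*.

**Definition 2 (Complexity).** Let $n\ge1$ be the least number of function values with which an algorithm attains error at most $\varepsilon$ on all of $\mathcal F_{d,m,B}$. We denote $n^{1/d}$ by $N^{\rm non}$, $N^{\rm ad}$ or $N^{\rm st}$ for non-adaptive deterministic, adaptive deterministic or adaptive stochastic points. For a randomized estimate of a number, the error is the expected absolute error. Computation is unrestricted.

The letters $c,C$ and the symbols $O,\Omega,\Theta$ without subscripts refer to **absolute** constants.

The deterministic minimax theorem of Holzmüller and Bach (2025, Section 2.1) gives
$$N^{\rm non},\,N^{\rm ad}=\Theta_{m,d}\big((B/\varepsilon)^{1/m}\big)\tag{1}$$
for sampling and log-partition estimation with small $\varepsilon$. This is also the order for optimization. However, (1) allows these complexities to differ by arbitrary functions of $m$ and $d$. In particular, it gives no bound when $m$ grows with $d$, which is the regime where smoothness is expected to help.

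### 1.1 Contribution

1. We replace (1) by bounds with absolute constants. They match for all $m,d$ in the sup-log distance (Theorem 4). They also match for all $m,d$ for the three Gibbs problems with non-adaptive points and large $B$ (Theorem 6).
2. For adaptive points, we obtain the same order if $m\le2$ or $m\ge\min\{d,\log(d/\varepsilon)\}$. At high accuracy we obtain a different sharp order (Theorem 5).
3. For stochastic points, $m\le d$ and large $B$, we determine the complexity at all accuracies down to $e^{-d}$ (Theorem 7).

### 1.2 Related Work

The fixed-dimensional theory is presented by Novak (1988). For fixed $m$, Hinrichs, Novak, Ullrich and Woźniakowski (2017) proved that integration has $N=\Theta_m((dB/\varepsilon)^{1/m})$. The constant in their lower bound decays like $1/m$.

For approximation and optimization, Krieg (2019) proved $N=\Theta_m(\sqrt d\,(B/\varepsilon)^{1/m})$ for even $m$ and $N=\Theta(dB/\varepsilon)$ for $m=1$. For odd $m\ge3$, his bounds differ by $d^{1/(2m)}$. Our approximation upper bound uses his grids with small stencils and a form of his recursion. We track the dependence on $m$ and add Landau's inequality. Novak and Woźniakowski (2009) showed that approximation needs $2^{\lfloor d/2\rfloor}$ values even for $m=\infty$. Such factors $C^d$ are not resolved by our results.

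Ma et al. (2019) showed that sampling can be easier than optimization. The closest work to Theorem 7 is He and Zhang (2025). For $L$-smooth potentials on $\mathbb R^d$ with second moment $M$, they obtain complexity $(LM/(d\varepsilon))^{\Theta(d)}$ and a superexponential separation from optimization. Their lower bound already uses bumps whose height is $d$ times a logarithm. Our class is different, and our bounds identify the exponent for each smoothness $m\le d$. Our stochastic algorithms are the surrogate-based ones of Holzmüller and Bach, run with a much coarser surrogate.

Section 2 states the results, Section 3 compares the problems, and Section 4 concludes. The proofs are in the appendices.

## 2 Information-based Complexity

Our bounds are expressed through one function.

**Definition 3 (Scale).** Let $\gamma=d$ if $m=1$, and $\gamma=\sqrt{1+d/m}$ if $m\ge2$. For $R\ge1$, define $\omega(R)\ge1$ by $\omega^{d\omega}=R$, and set
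$$\rho(R)=\max\{\gamma R^{1/m},\ \omega(R)\}.$$

If $m\le d$, then $R^{1/m}\ge\omega^\omega\ge\omega$, so $\rho(R)=\gamma R^{1/m}$. For $t\ge1$ we have $\omega(tR)\le t\omega(R)$ and $\rho(tR)\le t\rho(R)$.

We will use the inequalities (Holzmüller and Bach, 2025, Section 2.1)
$$|L_f-L_g|\le\|f-g\|_\infty,\qquad D_{\text{sup-log}}(P_f,P_g)\le2\|f-g\|_\infty,\qquad \bar W_1\le D_{\rm TV}\le D_{\text{sup-log}}.\tag{2}$$
Throughout, $C_0$ is a sufficiently large absolute constant.

### 2.1 Deterministic Evaluation Points

We begin with the problems that behave like uniform approximation.

**Theorem 4 (Uniform errors).** *For all $m,d\ge1$ and $0<\varepsilon\le B/C_0$, approximation, optimization and sampling in $D_{\text{sup-log}}$ satisfy*
$$N^{\rm non},\,N^{\rm ad}=\Theta(\rho(B/\varepsilon)).$$
*The upper bound also holds for the three Gibbs problems. The lower bound also holds for log-partition estimation if $\varepsilon\ge d$.*

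For $2\le m\le d$, the hidden constant in the rate $Bn^{-m/d}$ is therefore $(\Theta(d/m))^{m/2}$. For fixed odd $m\ge3$, the theorem shows that Krieg's lower bound has the correct order.

The three Gibbs problems at small error are more delicate, since a hidden bump may carry only an exponentially small share of the mass. From now on we assume
$$B\ge C_0\,d\log(2d),\qquad 0<\varepsilon\le1/C_0.\tag{3}$$

**Theorem 5 (Adaptive points).** *Under (3), each of the three Gibbs problems has the following properties.*

*(a) For all $m,d\ge1$,*
$$N^{\rm ad}\ge\Omega\big(\max\{\rho(B/d),\ (dB/\varepsilon)^{1/m},\ \omega(B/\varepsilon)\}\big).$$
*In particular, $N^{\rm ad}=\Theta(\rho(B/\varepsilon))$ if $m\le2$ or $m\ge\min\{d,\log(d/\varepsilon)\}$.*

*(b) There is $\varepsilon_0(m,d)>0$, independent of $B$, such that*
$$N^{\rm ad}=\Theta\big((dB/\varepsilon)^{1/m}\big)\qquad\text{for }\varepsilon\le\varepsilon_0(m,d).$$
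*Two rounds of evaluations suffice.*

The algorithm in (b) refines the few grid cells that carry large mass. Almost all remaining mass lies where $f$ varies slowly, and there an $L_2$ estimate can replace the uniform one. The threshold $\varepsilon_0$ from our proof is extremely small, and we do not optimize it.

A non-adaptive algorithm cannot follow the mass in this way.

**Theorem 6 (Non-adaptive points).** *Under (3), each of the three Gibbs problems satisfies $N^{\rm non}\ge\Omega(\min\{\sqrt B,\rho(B/\varepsilon)\})$. Moreover, for all $m,d\ge1$,*
$$N^{\rm non}=\Theta(\rho(B/\varepsilon))\qquad\text{if }B\ge d^3/\varepsilon^2 .$$

Theorems 4–6 are proved in Appendix B.

### 2.2 Stochastic Evaluation Points

Randomization can correct a surrogate whose uniform error is a small multiple of $\log n$. The next theorem, proved in Appendix C, shows that this strategy is optimal.

**Theorem 7 (Stochastic points).** *Let $m\le d$, assume (3), and let $\varepsilon\ge e^{-d}/C_0$. Set $\Lambda=d\log(e\rho(B))$. The three Gibbs problems and sampling in $D_{\text{sup-log}}$ satisfy*
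$$N^{\rm st}=\Theta\big(\gamma\,(B/\Lambda)^{1/m}\big),$$
*whereas optimization has $N^{\rm st}=\Theta(\gamma(B/\varepsilon)^{1/m})$.*

Some condition on $B$ is necessary. With the surrogate $0$, the proof gives $N^{\rm st}\le Ce^{4B/d}$ for the Gibbs problems, which is $o(\sqrt d)$ for $B\le\frac1{10}d\log d$.

| Points | Order of $N=n^{1/d}$ | Condition in addition to (3) |
|---|---|---|
| Non-adaptive | $\sqrt{d/m}\,(B/\varepsilon)^{1/m}$ | $B\ge d^3/\varepsilon^2$ |
| Adaptive | $\sqrt{d/m}\,(B/\varepsilon)^{1/m}$ | $m=2$ or $m\ge\log(d/\varepsilon)$ |
| Adaptive | $(dB/\varepsilon)^{1/m}$ | $\varepsilon\le\varepsilon_0(m,d)$ |
| Stochastic | $\sqrt{d/m}\,(B/\Lambda)^{1/m}$ | $\varepsilon\ge e^{-d}/C_0$ |

*Table 1: The three Gibbs problems for $2\le m\le d$. All entries are tight up to absolute constants.*

## 3 Relations Between Different Problems

**Adaptive and non-adaptive points.** Fix $m\ge3$, and take $\varepsilon\le\varepsilon_0(m,d)$ and $B\ge d^3/\varepsilon^2$. By Theorems 5 and 6, a second round reduces the number of evaluations by a factor $d^{(1/2-1/m+o(1))d}$ as $d\to\infty$. By Theorem 4, no such gain is possible in the sup-log distance.

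**Sampling and optimization.** At constant accuracy, Theorem 7 shows that optimization needs $(\Theta(\Lambda^{1/m}))^d$ times as many values as sampling. For $m=2$, the complexities are $(\Theta(dB))^{d/2}$ and $(\Theta(B/\log B))^{d/2}$.

**The amount of smoothness needed.** If $m\ge\Omega(d)$ and $B/\varepsilon\le e^{O(d)}$, all our problems can be solved with $e^{O(d)}$ values. If $m=o(d)$ and (3) holds, even stochastic sampling needs $(\Omega(d/m))^{d/2}$ values. In this parameter range, smoothness proportional to the dimension is thus necessary and sufficient for singly exponential complexity.

## 4 Conclusion

The common rate (1) conceals superexponential differences between non-adaptive, adaptive and stochastic points. Our bounds do not match in every regime. The main open case is adaptive deterministic points with $3\le m<\min\{d,\log(d/\varepsilon)\}$ and $\varepsilon>\varepsilon_0(m,d)$, where they differ by at most $O((d/\varepsilon)^{1/m})$ in $N$. For the same $m$, we have not determined $N^{\rm non}$ when $\sqrt B\ll\rho(B/\varepsilon)$. We also have not treated stochastic lower bounds for $m>d$, or running times.

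## Appendix A. Approximation and Fooling Functions

### A.1 Approximation

**Lemma A.1.** *For $R\ge1$, there are at most $(C\rho(R))^d$ fixed points such that the values of any $f\in\mathcal F_{d,m,B}$ at these points determine $\tilde f$ with $\|f-\tilde f\|_\infty\le B/R$.*

**Proof.** Take any $\tilde f\in\mathcal F_{d,m,B}$ that fits the data, and consider $(f-\tilde f)/2$. It then suffices to show $\|f\|_\infty\le B/(2R)$ for every $f\in\mathcal F_{d,m,B}$ vanishing at the points. Write $\rho=\rho(R)$.

**Step 1: Stencils.** For $k\le m$, the stencil of order $k$ at $z$ consists of the points $z+\delta(\pm\beta_1,\dots,\pm\beta_d)$ with $\beta\in\mathbb N_0^d$ and $|\beta|<k$. The signs are fixed so that these points lie in $\mathcal X$. The stencil has $\binom{k-1+d}{d}$ points and is unisolvent for polynomials of total degree less than $k$.

If $f$ vanishes on the stencil, its Taylor polynomial of degree $k-1$ at $z$ is $O_{m,d}(B\delta^k)$ there. Hence $\partial^\alpha f(z)=o(1)$ for $|\alpha|<k$ as $\delta\to0$, uniformly in $f$. We will show $\|f\|_\infty\le B/(4R)+o(1)$.

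**Step 2: The cases $m=1$ and $m>d$.** Divide $\mathcal X$ into $J^d$ equal cubes and put stencils of order $k$ at their centers. Taylor's theorem gives
$$\|f\|_\infty\le \frac B{k!}\Big(\frac d{2J}\Big)^k+o(1).$$
For $m=1$, take $k=1$ and $J=\lceil2dR\rceil$.

For $m>d$, take $k=\min\{m,d\lceil\rho\rceil\}$ and $J=\lceil6\rho d/k\rceil$. Then $\rho^k\ge R$, so the main term is at most $B(e/(12\rho))^k\le B/(4R)$. Since $d\le k\le2d\rho$, the number of points is at most $(2ekJ/d)^d\le(16e\rho)^d$.

**Step 3: A recursion for $2\le m\le d$.** Let $h=1/\lceil4\rho\rceil$ and put stencils of order $m$ on $G=h\mathbb Z^d\cap\mathcal X$. Each has at most $4^d$ points. Let $I_i$ be piecewise linear interpolation in coordinate $i$, and let $G_j=\{x\in\mathcal X:x_1,\dots,x_{j-1}\in h\mathbb Z\}$.

Each $I_i$ forms convex combinations, and $1=I_j\cdots I_d+\sum_{i\ge j}I_j\cdots I_{i-1}(1-I_i)$. Hence, for $u\in C^2(\mathcal X)$,
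$$\sup_{G_j}|u|\le\max_G|u|+\frac{h^2}8\sum_{i\ge j}\sup_{G_i}|\partial_i^2u|.\tag{4}$$
Put $b_j=\max_{|\alpha|=j}\|\partial^\alpha f\|_\infty$ and $k=\lfloor m/2\rfloor\ge m/3$. Applying (4) $k$ times produces a sum over $i_1\le\dots\le i_k$. Since $\binom{d+k-1}k\le(3e\gamma^2)^k$,
$$b_0\le\binom{d+k-1}k\Big(\frac{h^2}8\Big)^kb_{2k}+o(1)\le(2\gamma^2h^2)^k\,b_{2k}+o(1).\tag{5}$$
For even $m$, this gives $b_0\le B(2\gamma h)^m+o(1)\le B/(4R)+o(1)$.

**Step 4: Odd $m$.** One application of (4) gives $b_{m-2}\le dh^2B/8+o(1)$. Landau's inequality on $[0,1]$ states that
$$\|u'\|_\infty\le2\|u\|_\infty/\tau+\tau\|u''\|_\infty/2\qquad(0<\tau\le1).$$
It follows by Taylor expansion to the endpoints of an interval of length $\tau$. With $\tau=\sqrt d\,h$, we obtain $b_{m-1}\le\sqrt d\,hB+o(1)$. This bound is trivial if $\sqrt d\,h>1$. As $\sqrt d\le\sqrt m\,\gamma\le2^{m/2}\gamma$, (5) again gives $b_0\le B(2\gamma h)^m+o(1)$. ∎

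### A.2 Bump Functions

A radial bump loses a factor depending on $m$. We instead use an infinite product of band-limited functions, and sum derivative bounds as in Bernstein's inverse theorem.

We need two standard facts. By Bernstein's inequality, a trigonometric sum on $\mathbb R^d$ with frequencies in $[-\sigma,\sigma]^d$ satisfies $\|\partial^\alpha u\|_\infty\le\sigma^{|\alpha|}\|u\|_\infty$. By Chernoff's bounds, if $S$ is a sum of independent Bernoulli variables and $0<a<b$, then $e^{-(b-a)^2/(2b)}$ bounds $\Pr(S\ge b)$ when $\mathbb ES\le a$, and bounds $\Pr(S\le a)$ when $\mathbb ES\ge b$.

**Lemma A.2.** *There is an absolute $C_1\ge1$ with the following property. For $m\le d$ and $r>0$, there are a $C^m$ function $\chi:\mathbb R^d\to[0,1]$ and a compact set $V=-V\supseteq[-r,r]^d$ such that:*

*(a) $\chi(x)\ge1/2$ for $\|x\|_2\le\sqrt d\,r$;*

*(b) $\|\chi\|_{C^m}\le\max\{1,C_1/(\gamma r)\}^m$;*

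*(c) $\chi=0$ on $[-1,1]^d\setminus V$, and $U=V-V$ has volume at most $(C_1r)^d$.*

**Proof. Step 1: The set $V$.** Let $C_2=17\cdot6400+1$ and $V=\{x:\sum_i\sqrt{|x_i|/r}\le C_2d\}$. By subadditivity of the square root,
$$\operatorname{vol}(U)\le\int_{\mathbb R^d}\exp\Big(d-\frac1{2C_2}\sum_i\sqrt{|x_i|/r}\Big)dx=(16eC_2^2r)^d .$$
For $m=1$, take $\chi(x)=\psi\big(\frac1{dr}\sum_i\sqrt{x_i^2+r^2}\big)$, where $\psi$ is a smooth cutoff with $\psi=1$ on $[0,2]$, $\psi=0$ on $[3,\infty)$ and $|\psi'|\le2$. The Cauchy–Schwarz inequality gives (a) and (c), and (b) is immediate. Now let $m\ge2$.

**Step 2: Construction.** Set $\theta=800m$ and $\lambda=\sqrt{200m/d}/r$. Choose an integer $J\ge0$ with $d\le4^Jm\le4d$, and put $\sigma=2^J\lambda\ge1/r$. Define
$$w(u)=\sum_{l=1}^{\lceil2\sqrt\sigma\rceil}\sin^2(u/l^2).$$
Then $w(u)\le2u^2$. The terms with $\sqrt{|u|}\le l\le2\sqrt{|u|}$ give
$$w(u)\ge(\sqrt{|u|}-1)/17\qquad(|u|\le\sigma).\tag{6}$$

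For $j\ge0$, write $j'=\min\{j,J\}$. Let $S_j(x)$ be a sum of independent Bernoulli variables, with $4^{j-j'}$ variables of parameter $\sin^2(2^{j'}\lambda x_i/l^2)$ for each pair $(i,l)$. Its mean is $4^j\mu_j(x)$, where
$$\mu_j(x)=4^{-j'}\sum_iw(2^{j'}\lambda x_i).$$
Since $\sin^22u\le4\sin^2u$, the sequence $\mu_j(x)$ is non-increasing. Set
$$\theta_j=(2-2^{-j/2})\theta,\qquad T_j(x)=\Pr(S_j(x)\le4^j\theta_j),\qquad \chi_j=T_0\cdots T_j,\qquad\chi=\lim_j\chi_j .$$

**Step 3: Increments.** For $j\ge1$, let $\tau$ be the midpoint of $\theta_{j-1}$ and $\theta_j$. Its distance to both is at least $2^{-j/2}\theta/5$. If $\mu_{j-1}(x)\ge\tau$, Chernoff's bound gives $T_{j-1}(x)\le e^{-2^j\theta/400}$. Otherwise $\mu_j(x)\le\tau$, and $1-T_j(x)\le e^{-2^j\theta/100}$. Therefore
$$0\le\chi_{j-1}-\chi_j\le\min\{T_{j-1},1-T_j\}\le e^{-2^{j+1}m}\quad\text{on }\mathbb R^d.\tag{7}$$
If $\|x\|_2\le\sqrt d\,r$, then $\mu_0(x)\le\theta/2$, so $T_0(x)\ge1-e^{-\theta/8}$. Together with (7), this proves (a).

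**Step 4: Derivatives.** The function $T_j$ is affine in each Bernoulli parameter. It is therefore a trigonometric sum whose frequencies in each coordinate are at most $4^{j-j'}\sum_l2^{j'+1}\lambda/l^2\le4\cdot4^j\lambda$ in modulus. For $\chi_j$, the bound is $6\cdot4^j\lambda$. By (7) and Bernstein's inequality, $\chi_j$ converges in $C^m$. For $1\le|\alpha|\le m$,
$$\|\partial^\alpha\chi\|_\infty\le(6\lambda)^{|\alpha|}\Big(1+\sum_{j\ge1}\big(4^je^{-2^{j+1}}\big)^m\Big)\le(7\lambda)^{|\alpha|}.$$
Since $7\lambda\le140/(\gamma r)$, this proves (b).

**Step 5: Support.** If $\mu_J(x)>2\theta$, then $T_j(x)\to0$, so $\chi(x)=0$. Thus $\chi(x)>0$ implies $\sum_iw(\sigma x_i)\le2\cdot4^J\theta\le6400d$. For $x\in[-1,1]^d$, (6) and $\sigma\ge1/r$ then give $x\in V$. ∎

### A.3 Fooling Functions

Define
$$s(x)=\frac1d\sum_i(2x_i-1),\qquad\mathcal Z=[3/4,7/8]^d .$$
We use the following elementary properties.

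- The function $s$ is $2d^{-1/2}$-Lipschitz, so $|\mathbb E_Ps-\mathbb E_Qs|\le2\bar W_1(P,Q)$.
- If $z\in\mathcal Z$ and $\|x-z\|_2\le\sqrt d/8$, then $s(x)\ge1/4$.
- We have $\partial^\alpha(sF)=s\,\partial^\alpha F+\frac2d\sum_i\alpha_i\partial^{\alpha-e_i}F$. Hence $\|sF\|_{C^m}\le3\|F\|_{C^m}$ if $m\le d$.

Write $\|F\|_*=\max\{\|F\|_{C^m},\|sF\|_{C^m}\}$. Call a function *symmetric* if it is invariant under $x\mapsto\mathbf 1-x$.

**Lemma A.3.** *Let $X\subseteq\mathcal X$ have at most $N^d$ points, where $N\ge1$. For each item below there is a $C^m$ function $F:\mathcal X\to[0,1]$ that vanishes on $X$ and has the stated properties.*

*(a) If $m\le d$: $F$ is symmetric, $\|F\|_{C^m}\le\max\{1,CN/\gamma\}^m$, and $\operatorname{vol}\{F\ge\frac14,\ s\ge\frac14\}\ge c_1^d$, for an absolute $c_1\in(0,\frac12]$.*

*(b) $\int(1-F)\le e^{-10d}$ and $\|F\|_*\le\max\{1,(CN)^m/d\}$.*

*(c) $\int(1-F)\le e^{-10d}$ and $\|F\|_*\le(CN)^{CNd}$.*

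If the norm in (a), (b) or (c) exceeds some $R\ge1$, it follows that, respectively,
$$N\ge c\gamma R^{1/m},\qquad N\ge c(dR)^{1/m},\qquad N\ge c\,\omega(R).\tag{8}$$
The nested subspaces in the proof of (b) are inspired by the neighborhoods of subspaces in quantum concentration inequalities (Osborne and Winter, 2009).

**Proof. Step 1: Part (a).** Apply Lemma A.2 with $r=1/(32C_1N)$, and let $X'=X\cup(\mathbf 1-X)$. Then $\operatorname{vol}(X'+U)\le\frac128^{-d}$. Choose a maximal set $Y\subseteq\mathcal Z\setminus(X'+U)$ such that the sets $z+V$, $z\in Y$, are disjoint. By maximality, $Y+U$ covers $\mathcal Z\setminus(X'+U)$, so $|Y|(C_1r)^d\ge\frac128^{-d}$.

The summands of $F_1=\sum_{z\in Y}\chi(\cdot-z)$ have disjoint supports in $\mathcal X$ and vanish on $X'$. On the disjoint cubes $z+[-r,r]^d\subseteq\mathcal X$, we have $F_1\ge1/2$ and $s\ge1/4$. Take $F(x)=(F_1(x)+F_1(\mathbf 1-x))/2$.

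**Step 2: Construction for (b).** For an integer $K$, consider the unit vectors
$$v(x)=K^{-d/2}\big(e^{2\pi\mathrm i\langle k,x\rangle}\big)_{k\in\{0,\dots,K-1\}^d}.$$
They satisfy $\partial_jv=\mathrm iD_jv$ with $D_j=\operatorname{diag}(2\pi k_j)$. Let $\Pi_l$ be the orthogonal projection onto
$$H_l=\operatorname{span}\{D^\alpha v(x):x\in X,\ |\alpha|\le l\}.$$
Set $A=\frac1d\sum_{l=0}^{d-1}\Pi_l$ and $F=1-v^*Av$. Then $0\le F\le1$ and $F|_X=0$. Since $\int vv^*=K^{-d}\,\mathrm{Id}$ and $\dim H_{d-1}\le4^d|X|$,
$$\int(1-F)=K^{-d}\operatorname{tr}A\le(4N/K)^d .$$
Choose $K=\lceil4e^{10}N\rceil$.

**Step 3: Derivatives for (b).** Put $Q_l=\Pi_l-\Pi_{l-1}$, with $\Pi_{-1}=0$. Since $D_jH_l\subseteq H_{l+1}$, we have $(1-\Pi_l)D_j\Pi_l=Q_{l+1}D_jQ_l$. Hence
$$[A,D_j]=\frac{E^*-E}d,\qquad E=\sum_{l=0}^{d-1}Q_{l+1}D_jQ_l .$$
The $Q_l$ are mutually orthogonal projections, so $\|E\|\le\|D_j\|\le2\pi K$.

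Now $\partial_j(v^*Av)=\mathrm i\,v^*[A,D_j]v$, and each further commutator costs a factor of at most $4\pi K$. For $|\alpha|\ge1$, this gives $\|\partial^\alpha F\|_\infty\le(4\pi K)^{|\alpha|}/d$. The product rule then gives $\|\partial^\alpha(sF)\|_\infty\le(4\pi K+2)^{|\alpha|}/d$.

**Step 4: Part (c).** Substitute $x_i=\sin^2(\pi y_i)$. Apply Step 2, with $K=\lceil4\pi e^{10}N\rceil$, to the at most $(2N)^d$ preimages of $X$ in $[0,1)^d$. Average the result over all sign changes of the $y_i$. This yields a polynomial $F(x)$ of degree less than $K$ in each variable, with $0\le F\le1$ on $\mathcal X$ and $F|_X=0$.

The change of variables costs a factor of at most $(\pi/2)^d$, so $\int(1-F)\le(4\pi N/K)^d$. Both $F$ and $sF$ have degree at most $K$ in each variable. Markov's inequality for polynomials gives $\|F\|_*\le(2K^2)^{Kd}$. ∎

## Appendix B. Proofs for Deterministic Evaluation Points

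Write $R=B/\varepsilon$. In each lower bound, we fix a deterministic algorithm with $N^d$ evaluations and error at most $\varepsilon$.

### B.1 Proof of Theorem 4

The upper bounds follow from Lemma A.1, applied with $2R$, and (2).

For the lower bounds, let $X\neq\emptyset$ be the set of points queried on the zero function. Take any $F$ from Lemma A.3. In all three cases, $F\ge1/4$ on a set of volume at least $c_1^d$, and $\min F=0$. For $a>0$, therefore,
$$\max(aF)\ge a/4,\qquad D_{\text{sup-log}}(P_0,P_{aF})\ge a/8,\qquad L_{aF}\ge a/4-d\log(1/c_1).$$
For $a=C\varepsilon$, these quantities exceed $2\varepsilon$, the last one provided $\varepsilon\ge d$. The algorithm cannot distinguish $0$ from $aF$, so $aF\notin\mathcal F_{d,m,B}$. Thus $\|F\|_{C^m}>R/C\ge1$.

If $m\le d$, the first bound in (8) proves the claim. If $m>d$, then $\gamma\le\sqrt2$, and the other two bounds prove it. ∎

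### B.2 Proof of Theorem 5(a)

The next lemma treats the three Gibbs problems together.

**Lemma B.1.** *Let $g\in\mathcal F_{d,m,B/2}$ be symmetric. Let $F\in C^m(\mathcal X)$ take values in $[0,1]$ and vanish at all points queried on $g$. If $\mathbb E_{P_g}[s^2F]\ge\kappa\ge20\varepsilon$, then $\|F\|_*>\kappa R/40$.*

**Proof.** Suppose not, and set $a=20\varepsilon/\kappa\le1$. Then $g$, $g+aF$ and $g+asF$ lie in $\mathcal F_{d,m,B}$ and produce the same output. Jensen's inequality gives $L_{g+aF}-L_g\ge a\kappa>2\varepsilon$.

By symmetry, $\mathbb E_{P_g}s=0$. Since $(e^t-1)/t\ge1-1/e$ for $t\ge-1$,
$$2\bar W_1(P_g,P_{g+asF})\ge\frac{\mathbb E_{P_g}[s(e^{asF}-1)]}{\mathbb E_{P_g}e^{asF}}\ge\frac{1-1/e}{e}\,a\kappa>4\varepsilon .$$
With (2), this contradicts the error guarantee for each problem. ∎

We prove part (a) by choosing $g$ in two ways. Both use $\mathbb E_{P_g}g\ge L_g$, which is the nonnegativity of relative entropy.

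**Step 1: A quadratic potential.** Let $g=7ds^2$, so that $\|g\|_{C^m}\le56d\le B/2$. Integrating over $[7/8,1]^d$ gives
$$\mathbb E_{P_g}s^2\ge \frac{L_g}{7d}\ge\frac9{16}-\frac{\log8}7\ge\frac14 .$$
The density of $P_g$ is at most $e^{7d}$. Take $F$ from Lemma A.3(b) or (c) for the points queried on $g$. Then $\mathbb E_{P_g}[s^2F]\ge\frac14-e^{-3d}\ge\frac15$. Lemma B.1 and (8) give $N\ge c(dR)^{1/m}$ and $N\ge c\,\omega(R)$. For $m\le2$ or $m\ge d$, these bounds imply $N\ge c\rho(R)$.

**Step 2: A potential with many modes.** Let $m\le d$. Take $F$ from Lemma A.3(a) for the points queried on $0$. Put $g=Ad\,s^2F$ with $A=128\log(1/c_1)$. The same points are queried on $g$, and
$$\mathbb E_{P_g}[s^2F]\ge \frac{L_g}{Ad}\ge\frac1{64}-\frac{\log(1/c_1)}A=\frac1{128}.$$
Suppose $\|F\|_{C^m}\le B/(18Ad)$. Then $\|g\|_{C^m}\le B/2$ and $\|F\|_*\le B\le R/5120$, contradicting Lemma B.1. Hence $\|F\|_{C^m}>B/(18Ad)\ge1$, and (8) gives $N\ge c\rho(B/d)$.

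Finally, $\rho(R)/\rho(B/d)=(d/\varepsilon)^{1/m}$, which is at most $e$ if $m\ge\log(d/\varepsilon)$. ∎

### B.3 Proof of Theorem 5(b)

The lower bound follows from part (a). For the upper bound, divide $\mathcal X$ into cells of side $h=1/J$, where
$$J=\big\lceil(10dR/m!)^{1/m}\big\rceil,\qquad t=Bh^m/m!\le\varepsilon/(10d).$$
In this proof, constants $A_i\ge1$ and the meaning of "small $t$" depend only on $m,d$.

Using at most $2((m+1)J)^d$ values, we construct $q>0$ with
$$\|q-e^f\|_{L_1}\le5dt\,Z_f\le\varepsilon Z_f/2.\tag{9}$$
Then $\log\int q$ and the density $q/\int q$ solve the three problems. Since $(m!)^{1/m}\ge m/e$, we have $(m+1)J\le C(dR)^{1/m}$ for small $\varepsilon$, as required.

**Step 1: Interpolation.** On a cell $Q$, let $I_i$ interpolate at $m+1$ Gauss–Legendre nodes in coordinate $i$, and let $I=I_1\cdots I_d$. Let $\eta(u)$ be the largest error of best uniform approximation of $u$ by polynomials of degree $m$ on an axis-parallel segment of $Q$. Norms in this step use normalized measure.

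The Gauss rule is positive and integrates squares of these polynomials exactly. Hence $\|(1-I_i)u\|_{L_2}\le2\eta(u)$ on each segment in direction $i$, as in Erdős and Turán (1937). For the same reason, $\|I_1\cdots I_{i-1}(1-I_i)u\|_{L_2(Q)}^2$ is an average of such squared segment norms. Telescoping, as for product rules (Haber, 1970), gives
$$\|u-Iu\|_{L_1(Q)}\le2d\,\eta(u).\tag{10}$$

Taylor's theorem also gives $\|f-If\|_\infty\le A_1t$. Fix an integer $M=M(m,d)$ with $M^m\ge A_1$. Interpolating on $M^d$ equal subcells reduces this uniform error to at most $t$.

**Step 2: The algorithm.** First compute $\tilde f=If$ on every cell. Call $Q$ *heavy* if $P_{\tilde f}(Q)>M^dh^d$. There are at most $(J/M)^d$ heavy cells. On each of them, interpolate $f$ on $M^d$ subcells, and let $q$ be the exponential of the result.

On all other cells, let $q$ be $Ie^f$ clipped to $[e^{\tilde f-A_1t},e^{\tilde f+A_1t}]$, an interval that contains $e^f$. The evaluation count is as claimed.

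For small $t$, heavy cells satisfy $|q-e^f|\le2te^f$. The other cells satisfy
$$|q-e^f|\le\min\{4A_1te^f,\ |Ie^f-e^f|\},\qquad P_f(Q)\le2M^dh^d.\tag{11}$$

**Step 3: Discarding little mass.** Set $\delta=1/(8A_1)$ and $\beta=\delta/(2^{d+1}M^d)$. Call a non-heavy cell *moderate* if $P_f(Q)\ge\delta h^d$.

Let $K=\lfloor(m!\,t)^{-1/m}\rfloor=\lfloor JB^{-1/m}\rfloor\le J$. Cover $\mathcal X$ by $\lceil J/K\rceil^d$ cubic blocks of $K^d$ cells, allowing overlaps. Call a block *rich* if at least a fraction $\beta$ of its cells are moderate. The non-heavy cells that lie in no rich block have total mass at most
$$\delta+\beta(2J)^d\cdot2M^dh^d=2\delta .$$
By (11), they contribute at most $tZ_f$ to the left side of (9).

**Step 4: Slow variation on rich blocks.** Rescale a rich block to $\mathcal X$, and let $u$ be the rescaled function $f-L_f$. Its derivatives of order $m$ are bounded by $B(Kh)^m\le1$. Its Taylor polynomial $p$ of degree $m-1$ therefore satisfies $\|u-p\|_{C^m}\le A_2$.

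By the mean value theorem, each moderate cell contains a point where $\delta\le e^u\le2M^d$. At this point $|p|\le A_3$. By Markov's inequality, $|p|\le A_3+A_4\|p\|_\infty/K$ throughout these cells, which have total volume at least $\beta$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{\mathcal X}|p|\le(4d/\operatorname{vol}E)^k\sup_E|p|$$
for polynomials of total degree at most $k$ and measurable $E\subseteq\mathcal X$ of positive volume. Consequently,
$$\|p\|_\infty\le(4d/\beta)^m\big(A_3+A_4\|p\|_\infty/K\big).$$
For small $t$, $K$ is large and the last term can be absorbed on the left. Hence $\|p\|_\infty\le A_5$, and so $\|u\|_{C^m}\le A_6$. These bounds do not depend on $B$.

**Step 5: The error on rich blocks.** On a cell $Q$ of a rich block, $f$ oscillates by at most $dA_6/K$. Parametrize an axis-parallel segment of $Q$ by $\tau\in[0,1]$. On it, $f$ is within $t$ of $f_0+\psi(\tau/K)$. Here $f_0$ is the initial value, and $\psi$ is a polynomial of degree less than $m$, with $\psi(0)=0$ and coefficients bounded by $A_6$.

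The Taylor polynomial of degree $m$ of $e^\psi$ has error at most $A_7K^{-m-1}$ on $[0,1/K]$. This is $o(t)$ as $t\to0$. Thus $\eta(e^f)\le2t\min_Qe^f$ for small $t$. By (10) and (11), a non-heavy cell of a rich block contributes at most $4dt\int_Qe^f$. Adding the contributions from Steps 2 and 3 proves (9). ∎

### B.4 Proof of Theorem 6

For $m\le2$ or $m\ge d$, Theorem 5(a) applies. Let $3\le m<d$, and let $X$ be the fixed set of evaluation points.

**Step 1: Two narrow modes.** Apply Lemma A.2 with $r=1/(32C_1N)$. By comparing volumes, choose $z\in\mathcal Z\setminus(X+U)$. Then $F=\chi(\cdot-z)$ vanishes on $X$. With $z'=\mathbf 1-z$, set
$$\phi_z(x)=1-\prod_i\cos\frac{x_i-z_i}2,\qquad g=-\frac B8\,\phi_z\phi_{z'} .$$
The function $g$ is symmetric, is bounded by $B/2$ on $\mathbb R^d$, and has frequencies in $[-1,1]^d$. By Bernstein's inequality, $g\in\mathcal F_{d,m,B/2}$.

On $\mathcal X$ we have
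$$1-e^{-\|x-z\|_2^2/8}\le\phi_z(x)\le\min\{1,\|x-z\|_2^2/8\},$$
and likewise for $z'$. Every point is at distance at least $1/4$ from one of $z,z'$. Writing $\tau(x)=\operatorname{dist}(x,\{z,z'\})$, we obtain, for an absolute $c_2>0$,
$$-B\tau^2\le g\le-c_2B\min\{\tau^2,1\}.$$

**Step 2: Concentration.** Integration over $z+[0,B^{-1/2}]^d$ gives $Z_g\ge e^{-d}B^{-d/2}$. A Gaussian integral then gives, for $T>0$,
$$P_g(\tau^2>Td/B)\le e^dB^{d/2}e^{-c_2B}+2e^{d-c_2Td/2}(2\pi/c_2)^{d/2}.$$
The first term is at most $1/4$ by (3). The second is at most $1/4$ for a large absolute $T$. By symmetry, $P_g(\|x-z\|_2^2\le Td/B)\ge1/4$.

**Step 3: Conclusion.** If $r^2<T/B$, then $N\ge c\sqrt B$. Otherwise, $F\ge1/2$ and $s\ge1/4$ on the ball from Step 2, so $\mathbb E_{P_g}[s^2F]\ge1/128$. Lemma B.1 gives $3\|F\|_{C^m}>R/5120$, and Lemma A.2(b) yields $N\ge c\rho(R)$.

Finally, $\rho(R)^2\le dR^{2/3}\le B$ if $B\ge d^3/\varepsilon^2$. The upper bound is part of Theorem 4. ∎

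## Appendix C. Proofs for Stochastic Evaluation Points

**Proof of Theorem 7.** Write $\rho_0=\rho(B)\le dB$. By (3), $B/\Lambda$ exceeds any prescribed absolute constant once $C_0$ is large.

**Step 1: Algorithms.** Let $E=\Lambda/16$. By Lemma A.1, $(C\rho(B/\Lambda))^d$ values give $\tilde f$ with $\|f-\tilde f\|_\infty\le E$. Evaluate $f$ at $k=\lceil e^{4E}/\varepsilon^2\rceil$ independent points $X_i\sim P_{\tilde f}$.

For log-partition estimation, output
$$L_{\tilde f}+\log\Big(\frac1k\sum_ie^{(f-\tilde f)(X_i)}\Big).$$
The summands lie in $[e^{-E},e^E]$ and have mean $Z_f/Z_{\tilde f}$. The logarithm is $e^E$-Lipschitz on this interval, so the expected error is at most $e^{2E}k^{-1/2}\le\varepsilon$.

For sampling, accept $X_i$ with probability $e^{(f-\tilde f)(X_i)-E}\ge e^{-2E}$. Return the first accepted point, or a fresh sample from $P_{\tilde f}$ if there is none. The output law is $(1-p)P_f+pP_{\tilde f}$, where $p\le\exp(-ke^{-2E})\le e^{2E}/k$. Since $dP_{\tilde f}/dP_f\le e^{2E}$, its density with respect to $P_f$ lies in $[1-\varepsilon^2,1+\varepsilon^2]$. The sup-log error is thus at most $\varepsilon$.

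**Step 2: Cost.** Since $\varepsilon\ge e^{-d}/C_0$, we have $k^{1/d}\le C\rho_0^{1/4}$. From $d^{1/m}\le2\gamma$ and $d\le B$, we get $d^{2/m}\le2\rho_0$. Hence
$$\Lambda^{1/m}\le\sqrt{2\rho_0}\,\log(e\rho_0)\le C\rho_0^{3/4}.$$
Therefore $k^{1/d}\le C\rho_0\Lambda^{-1/m}=C\rho(B/\Lambda)$, which proves the upper bound.

**Step 3: Hard instances.** Set $A=200\Lambda$ and $r=C_1/\rho(B/(3A))\ge1/\rho_0$. If $r>1/8$, the claimed lower bound follows from $N\ge1$. Otherwise, take $\chi$ from Lemma A.2 and define
$$f_z=A\,s\,\chi(\cdot-z)\in\mathcal F_{d,m,B}\qquad(z\in\mathcal Z).$$
We have $f_z\ge25\Lambda$ on $z+[-r,r]^d$, a set of volume at least $e^{-\Lambda}$. Thus $L_{f_z}\ge24\Lambda$, and $P_{f_z}(f_z\le20\Lambda)\le e^{-4}$. Where $f_z>20\Lambda$, we have $s>1/10$. It follows that $\mathbb E_{P_{f_z}}s\ge1/15$, and hence $\bar W_1(P_0,P_{f_z})\ge1/30$.

**Step 4: Indistinguishability.** Run an algorithm with $N^d$ evaluations on the zero function, and draw $z$ uniformly from $\mathcal Z$, independently. The probability that some query lies in $z+V$ is at most $(8C_1rN)^d$.

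Suppose $8C_1rN\le1/100$. Then, for some fixed $z$, the runs on $0$ and $f_z$ with the same randomness have the same output with probability at least $0.99$. For sampling, this forces $2\varepsilon\ge1/30-1/100$. For log-partition estimation, it forces $2\varepsilon\ge0.99\cdot24\Lambda$. Both contradict (3), so $N\ge c/r\ge c\rho(B/\Lambda)$.

**Step 5: Optimization.** Take $r=C_1/\rho(B/(5\varepsilon))$ and $f_z=5\varepsilon\chi(\cdot-z)\in\mathcal F_{d,m,B}$. Since $\max f_z\ge2.5\varepsilon$, the argument of Step 4 gives $N\ge c\rho(B/\varepsilon)$. Theorem 4 supplies the upper bound. ∎
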